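# How Slowly Can Stochastic Descent Drift? Sharp Bounds over All Epoch Orders

Claude

*Autonomous unpublished manuscript*

#### Abstract

Tenka [2020] builds a landscape, ARCHIMEDES, on which SGD with independent samples travels forever along a valley of minima, at a predicted speed of order $\eta^2$. We determine how far the best ordering of the data can reduce such drift. We study SGD with a small constant learning rate $\eta$, run in epochs over $N$ losses that have bounded derivatives and a mean bounded below. For $N=2$, alternation removes the drift on every such landscape. For each $N\ge3$, the best order's worst-case speed is $\Theta(N\eta^3)$ as $\eta\to0$. If the gradient noise is additive, it is $\Theta_N(\eta^5)$. Our lower bounds hold path by path, so they cover random and adaptive orders. On ARCHIMEDES itself we find the best order's leading constant. We deduce that, on a three-point training set, no epoch order lets GD on a smooth modified loss that is bounded below track SGD's weights to third order.

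## 1 Introduction

Gradient descent (GD) with small steps cannot keep up a positive speed on a loss that is bounded below. SGD can. Tenka [2020] illustrates this with a screw-shaped landscape that gradient noise turns at $\eta^2/6$ per step. The same paper's Corollary 4 points the other way: to order $\eta^2$, GD with a covariance penalty has the same expected test loss as SGD.

We ask how far each claim extends once we may choose the order of the data. Sampling without replacement cancels much of the noise, and reversing every second epoch cancels more. One might hope that ever more careful orders remove the drift to ever higher powers of $\eta$, leaving descent on a modified loss.

With two training points, the drift can indeed be removed entirely. With three or more, progress ends at $\eta^3$ in the worst case, and the obstacle is Tenka's own landscape. For additive noise it ends at $\eta^5$. We state the results in the body and prove them in the appendices.

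### 1.1 Example of a computation valid for every order

ARCHIMEDES has a coordinate $z$ along its valley and two coordinates across it. Let $(a,b)$ be the latter, measured in a frame that turns with $z$. Put $y=a+3b$ and $\bar y_t=(y_t+y_{t+1})/2$.

**Main Idea** (Informal). Near the valley, up to a telescoping term and a small error, step $t$ advances $z$ by $\eta|\bar y_t|^2$. This holds whichever datapoint the step uses.

A step on datapoint $x_t$ changes $y$ by about $-\eta x_t$. So $\bar y$ can remain zero only if consecutive datapoints are opposite.

**Example 1.** Take the training set $\{\tfrac12,\tfrac12,-1\}$. In any epoch, the three values of $\bar y$ are approximately a translate of $\{-\eta/4,\,0,\,\eta/4\}$. Their mean square is at least their variance, $\eta^2/24$. So every order has speed at least $\eta^3/24-O(\eta^4)$. Corollary 5 makes this rigorous.

**Remark 1.** As a check, independent standard normal data give $y$ the stationary variance $\eta/6+O(\eta^2)$ in the linearized dynamics. The Main Idea then returns Tenka's $\eta^2/6$.

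### 1.2 Background, notation, and assumptions

A *training set* consists of losses $l_1,\dots,l_N$ on $\mathbb R^d$. Their mean $l$ is the *train loss*. SGD iterates $\theta_{t+1}=\theta_t-\eta\nabla l_{n_t}(\theta_t)$ with constant $\eta$ and no momentum. Each $l_n$ may stand for a fixed batch. The *speed* of a run is
$$\limsup_{T\to\infty}|\theta_T-\theta_0|/T .$$

An *epoch order* is a sequence $(n_t)$ formed by concatenating permutations of $1,\dots,N$. We name two periodic ones.

- *Flip-flop* plays one permutation forward and then backward. It has period $2N$.
- The *exhaustive palindrome* plays a list of all $N!$ permutations and then plays the whole sequence backward. It has period $2N\cdot N!$.

A training set is *tame* if $l$ is bounded below and each $l_n$ has continuous derivatives of orders $1$ through $4$ with operator norm at most $1$. Its noise is *additive* if each $l_n-l$ is affine.

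We write $\Delta y_t=y_{t+1}-y_t$. The positive constants $c,\eta_0,\varepsilon_0$ and those in $O(\cdot)$ are absolute, so they do not depend on dimension. The value of $c$ may change between statements. Constants in $O_N(\cdot)$ may depend on $N$.

### 1.3 Related work

Persistent drift under independent sampling appears in Chaudhari and Soatto [2018], in Tenka [2020], and in an experiment of Damian et al. [2021, Appendix F.2]. Li et al. [2022] derive the limiting motion along a valley over $\eta^{-2}$ steps.

Without replacement, Smith et al. [2021] show that the mean iterate follows a modified loss up to $O(\eta^3)$ per epoch, and that reversing an epoch cancels the order-dependent $\eta^2$ term. See also Roberts [2018] and Beneventano [2023]. The exponent in our Theorem 2(b) is what their expansion suggests. We add the dependence on $N$ and show that no order improves on it.

Rajput et al. [2022] analyze flip-flop, and Lu et al. [2022] construct orders by balancing gradients. Rajput et al. and Cha et al. [2023] prove lower bounds for arbitrary permutations. Those bounds concern optimization error, which is compatible with SGD settling at a slightly biased point. We know of no earlier lower bound on persistent motion that holds for all orders.

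Three of our ideas have precedents elsewhere.

- A squared term that no input can reverse is a classical obstruction in control theory [Sussmann, 1987]. Beauchard and Marbach [2018] obtain a hierarchy of such drifts from iterated integrals of the input. Our two lower bounds are discrete, infinite-horizon relatives of its first two levels, realized by gradient steps.
- For cyclic projections, cycles of two sets have a variational description, while cycles of three or more do not [Baillon et al., 2012]. This parallels our threshold at $N=3$.
- Our upper bounds use the Lyapunov–Schmidt reduction for periodic orbits [Hale, 1969].

## 2 Theory, for SGD with a chosen data order

We use two analytic landscapes, each with datapoints $x\in\mathbb R^k$.

**ARCHIMEDES** has weights $u,v\in\mathbb R^k$ and $z\in\mathbb R$, and loss
$$L_x=\tfrac12\big(|u|^2+|v|^2+|u\cos z+v\sin z|^2\big)+x\cdot\big(u\cos(z-\tfrac\pi4)+v\sin(z-\tfrac\pi4)\big).$$
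The case $k=1$ is Tenka's.

**BUFFERED** puts a further weight $p\in\mathbb R^k$ between the data and the screw:
$$L^+_x(u,v,z,p)=L_p(u,v,z)+\tfrac12|p|^2+x\cdot p .$$
Its noise is additive.

Both losses are affine in $x$, so a batch acts as its mean. For data with mean zero, the train loss is $L_0$ or $L_0^+$. Each is comparable to the squared distance from the $z$-axis, which is the valley of global minima.

We name two datasets with mean zero. **TRIPLE** is $\{\tfrac12,\tfrac12,-1\}\subset\mathbb R$. **SIMPLEX** consists of $N\ge3$ unit vectors in $\mathbb R^{N-1}$ with pairwise inner products $-1/(N-1)$.

### 2.1 Main results

**Theorem 1** (Lower Bounds). *Let $\eta\le\eta_0$. Run SGD on any inputs that satisfy*
$$|x_t|\le1,\qquad |x_t+x_{t+1}|\ge\tfrac14 .$$
*Suppose that $L_0$, respectively $L_0^+$, stays at most $\varepsilon_0$ at times $0,\dots,T$. Then*
$$z_T-z_0\ge c\,\eta^3T-1\ \text{ on ARCHIMEDES},\qquad z_T-z_0\ge c\,\eta^5T-1\ \text{ on BUFFERED}.$$
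*The hypotheses hold for all $T$ under every epoch order on TRIPLE or SIMPLEX started at $\theta_0=0$.*

The theorem does not require epochs. The nonempty proper batches of TRIPLE have means $\tfrac12$, $-\tfrac14$ and $-1$, so every sequence of them meets the input condition. Any rule for choosing these batches must therefore either let the train loss exceed $\varepsilon_0$ or turn the screw.

**Theorem 2** (Upper Bounds). *Take a tame training set and any initialization. For each order below, let $P$ be its period and assume $P\eta\le1/20$.*

*(a) If $N=2$, alternation has speed $0$. Moreover, some function of the weights that is bounded below decreases strictly across every epoch with nonzero net displacement.*

*(b) Flip-flop has speed at most $4N^2\eta^3$. The exhaustive palindrome has speed at most $4N\eta^3$.*

*(c) If the noise is additive, flip-flop has speed $O_N(\eta^5)$.*

### 2.2 Insights from the bounds

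#### 2.2.1 Two batches can always be ordered to stop drift; three cannot

Let $v_\star$ be the supremum, over tame $N$-point training sets in all dimensions and over initializations, of the infimum of the speed over epoch orders.

**Corollary 1.** *For $\eta$ small enough depending on $N$, the value of $v_\star$ is:*

| | $N=2$ | $N\ge3$ |
|---|---|---|
| general noise | $0$ | $\Theta(N\eta^3)$ |
| additive noise | $0$ | $\Theta_N(\eta^5)$ |

The first column reflects discrete time. The screw responds to the midpoints $\bar y_t$, and an oscillation of period two can have all its midpoints at zero.

#### 2.2.2 On a large training set, order may barely matter

**Corollary 2.** *On ARCHIMEDES with SIMPLEX data and $\theta_0=0$, for all $N\ge3$ and $\eta\le\eta_0$, every epoch order has speed*
$$\Theta\big(\eta^2\min\{1,N\eta\}\big).$$

So in this $(2N-1)$-dimensional example, once $N\ge1/\eta$, no epoch order improves on the $\eta^2$ law by more than a constant factor.

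#### 2.2.3 No epoch order lets GD emulate SGD to third order

**Corollary 3.** *Run any epoch order on ARCHIMEDES with TRIPLE data, with $\theta_0=0$ and $\eta\le\eta_0$. Let $\tilde l$ be bounded below with $\Lambda$-Lipschitz gradient. It may depend on $\eta$ and on the order. Let $\mathcal G$ denote $P$ steps of GD on $\tilde l$ at rate $\eta$, where $P\eta\Lambda\le1/10$. Then*
$$\sup_i\big|\theta_{(i+1)P}-\mathcal G(\theta_{iP})\big|\ge cP\eta^3 .$$

Tenka's Corollary 4 compares expected test losses, whereas this statement compares weights. It shows that no choice of penalty or epoch order extends the agreement of trajectories past second order.

#### 2.2.4 SGD can climb under every epoch order

**Corollary 4.** *On ARCHIMEDES with TRIPLE data, add $\lambda z$ to each loss, where $0<\lambda\le c\eta^2$ and $\eta\le\eta_0$. From $\theta_0=0$, GD sends the train loss to $-\infty$, while SGD under every epoch order sends it to $+\infty$.*

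## 3 Applying the theory

### 3.1 The best order for ARCHIMEDES

Fix data $x_1,\dots,x_N$ with mean zero and norms at most $1$. For a permutation $\pi$, form the midpoints of its partial sums and their variance:
$$\mu_j=\sum_{i<j}x_{\pi(i)}+\tfrac12x_{\pi(j)},\qquad V(\pi)=\frac1N\sum_j|\mu_j|^2-\Big|\frac1N\sum_j\mu_j\Big|^2 .$$

**Corollary 5.** *On ARCHIMEDES with $\theta_0=0$, as $\eta\to0$, the infimum of the speed over epoch orders is*
$$\eta^3\min_\pi V(\pi)+O_N(\eta^4).$$
*Repeating one minimizing permutation attains this value up to the stated error.*

The constant vanishes only when the data can be listed as $x,-x,x,-x,\dots$. It is thus almost surely positive for a centered and rescaled Gaussian sample of size $N\ge3$. It equals $1/24$ for TRIPLE and $(N-2)/12$ for SIMPLEX.

### 3.2 Conclusion

For a fixed number of tame losses and small $\eta$, a good order slows SGD's drift to $O(\eta^3)$, or to $O(\eta^5)$ for additive noise. **With three or more training points, neither exponent can be improved in the worst case.** With two, alternation has an exact Lyapunov function.

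Our examples are highly symmetric, and we do not claim that typical networks behave like them. We also do not treat momentum or varying learning rates.

## Broader impacts

This work is theoretical. It marks a limit on what data scheduling alone can guarantee when weights are meant to stay put during long training.

## Organization of the appendices

Appendix A computes one step on the screw exactly. Appendix B proves the lower bounds, the upper bounds and the corollaries, and then poses a question.

## A How to calculate the screw's advance

Put $\varphi=z-\pi/4$, $a=u\cos\varphi+v\sin\varphi$ and $b=-u\sin\varphi+v\cos\varphi$. Then
$$L_x=\tfrac34(|a|^2+|b|^2)+\tfrac12a\cdot b+x\cdot a,\qquad \partial_za=b,\quad\partial_zb=-a .$$
Write $y=a+3b$ and $q=x+3y-4b$. We describe a step on input $x$ in two stages.

**Update $(u,v)$ in the old frame.** This gives
$$\tilde a=a-\eta\big(\tfrac{3a+b}2+x\big),\qquad\tilde b=b-\tfrac\eta2y,\qquad\tilde y=\tilde a+3\tilde b=y-\eta q .$$

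**Turn the frame.** The coordinate $z$ changes by $\delta=-\eta(b\cdot\partial_aL_x-a\cdot\partial_bL_x)=b\cdot\tilde a-a\cdot\tilde b$. The new $(a,b)$ is the result of following $\dot a=b$, $\dot b=-a$ from $(\tilde a,\tilde b)$ for time $\delta$.

Substituting $a=y-3b$ yields
$$\delta=b\cdot\tilde y-y\cdot\tilde b=-\eta\,b\cdot q+\tfrac\eta2|y|^2. \tag{1}$$
Since $b-\tilde b=\eta y/2$, we also have
$$\delta=\tilde y\cdot\tilde b-y\cdot b+h,\qquad h=\tfrac\eta2\,y\cdot(y+\tilde y). \tag{2}$$
The input $x$ does not appear explicitly in (2).

On BUFFERED, the weights $(u,v,z)$ follow the same rules with input $p_t$, and $\Delta p_t=-\eta(a_t+p_t+x_t)$.

Let $w=(a,b)$ on ARCHIMEDES and $w=(a,b,p)$ on BUFFERED. The loss at $x=0$ is $\frac12w\cdot Hw$, where $H$ is respectively
$$\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix}\otimes I_k\qquad\text{or}\qquad\begin{pmatrix}3/2&1/2&1\\1/2&3/2&0\\1&0&1\end{pmatrix}\otimes I_k .$$
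The leading minors of the $3\times3$ matrix are $3/2$, $2$ and $1/2$, so both are positive definite.

## B Proofs and future topics

### B.1 A key lemma

The turning of the frame keeps (2) from telescoping. We correct for this with a nonlinear function of $y\cdot b$ and $|b|^2$.

**Key Lemma.** *There is a smooth function $\Psi$ near $0\in\mathbb R^2$, with $\Psi(0)=0$, for which the following holds. Put*
$$\Phi=z-\Psi(y\cdot b,\,10|b|^2)+\tfrac\eta4|y|^2 .$$
*Suppose $\eta\le1$ and $|x_t|\le1$. Suppose $|(a,b)|\le\varepsilon$ at times $t$ and $t+1$, where $\varepsilon$ is below a small absolute constant. Then $\Phi=z+O(\varepsilon^2)$ at both times, and*
$$\Delta\Phi_t=\eta|\bar y_t|^2+O(\varepsilon\eta)\big(|\bar y_t|^2+|\Delta y_t|^2\big), \tag{3}$$
$$\Delta y_t=-\eta q_t+O(\varepsilon^2\eta)(|q_t|+|y_t|)=-\eta x_t+O(\varepsilon\eta). \tag{4}$$

*Proof.* Put $\alpha=y\cdot b$ and $\beta=10|b|^2$. While the frame turns, $\dot y=10b-3y$ and $\dot b=3b-y$. Hence
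$$\dot\alpha=\beta-|y|^2,\qquad\dot\beta=6\beta-20\alpha .$$
The planar vector field $X=(1+\beta,\ 6\beta-20\alpha)$ is transverse to the line $\alpha=0$ at the origin. So near the origin there is a smooth $\Psi$ with $X\cdot\nabla\Psi=1$ and $\Psi(0,\beta)=0$. It satisfies
$$\Psi_\alpha=1+O(|\alpha|+|\beta|),\qquad\Psi_\beta=O(|\alpha|).$$

Let $Y=|y_t|+|\tilde y|$, so that $Y=O(\varepsilon)$. Turning preserves norms, so $|(a,b)|\le\varepsilon$ throughout the turn. By (1), $\delta=O(\varepsilon Y)$ and $\delta=O(\varepsilon\eta)(|q_t|+|y_t|)=O(\varepsilon\eta)$. The turn moves $y$ by $O(\varepsilon|\delta|)$. This proves (4). It also shows that $y=\tilde y+O(\varepsilon^2Y)$ and $\alpha=O(\varepsilon Y)$ during the turn.

Parameterize the turn by $s$ between $0$ and $\delta$, and set $\gamma(s)=(\alpha(s)-\delta+s,\ \beta(s))$. Then
$$\dot\gamma=X(\gamma)-\big(|y(s)|^2,\ 20(\delta-s)\big).$$
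The first coordinate of $\gamma$ is $O(\varepsilon Y)$, so $\frac d{ds}\Psi(\gamma)=1+O(Y^2)$. Integrating gives
$$\Psi(\alpha_{t+1},\beta_{t+1})-\Psi(\gamma(0))=\delta+O(\varepsilon\eta Y^2).$$

By (2), $\gamma(0)=(\alpha_t-h,\ \beta_t+O(\varepsilon\eta Y))$, where $h=O(\eta Y^2)$. The bounds on $\Psi_\alpha$ and $\Psi_\beta$ give
$$\Psi(\gamma(0))-\Psi(\alpha_t,\beta_t)=-h+O(\varepsilon^2\eta Y^2).$$
Adding the last two displays, we get $\delta-\Delta\Psi=h+O(\varepsilon\eta Y^2)$.

Finally,
$$h=\tfrac\eta4|y_t+\tilde y|^2-\tfrac\eta4\big(|\tilde y|^2-|y_t|^2\big).$$
Replacing $\tilde y$ by $y_{t+1}$ costs $O(\varepsilon^2\eta Y^2)$. Also $Y^2=O(|\bar y_t|^2+|\Delta y_t|^2)$. This proves (3). $\square$

### B.2 Epoch orders stay near the valley

Let $\iota x$ place $x$ in the $a$ block on ARCHIMEDES and in the $p$ block on BUFFERED. Define the *linear response* by
$$W_0=0,\qquad W_{t+1}=(I-\eta H)W_t-\eta\,\iota x_t .$$
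For $\eta\le\eta_0$ we have $\|I-\eta H\|\le1-c\eta$.

**Lemma 1.** *Let $\theta_0=0$, $\eta\le\eta_0$ and $|x_t|\le1$.*

*(i) If $\sup_t|W_t|\le\varepsilon$ for a small enough $\varepsilon$, then $w_t=W_t+O(\varepsilon^2)$ for all $t$.*

*(ii) For an epoch order on data with mean zero, $W_t=O(N\eta)$.*

*(iii) For an epoch order on SIMPLEX, $W_t=O(\eta\sqrt n)$, where $n=\min\{N,1/\eta\}$.*

*Proof.* (i) Suppose inductively that $|w_t-W_t|\le\varepsilon$. Before the frame turns, the updated vector is $W_{t+1}+(I-\eta H)(w_t-W_t)$, whose norm is at most $2\varepsilon$. By (1), the turn has angle $O(\varepsilon\eta)$. So
$$|w_{t+1}-W_{t+1}|\le(1-c\eta)|w_t-W_t|+O(\varepsilon^2\eta).$$
The difference therefore stays $O(\varepsilon^2)$, which is at most $\varepsilon$.

(ii) Let $S_t=\sum_{s<t}x_s$. The vector $Z_t=W_t+\eta\iota S_t$ obeys $Z_{t+1}=(I-\eta H)Z_t+\eta^2H\iota S_t$. Hence $W_t=O(\eta\sup_s|S_s|)$, and $|S_s|\le N$.

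(iii) The vertices of SIMPLEX satisfy, for real coefficients $c_i$,
$$\Big|\sum_ic_ix_i\Big|^2=\frac{N\sum_ic_i^2-(\sum_ic_i)^2}{N-1}\le2\sum_ic_i^2. \tag{5}$$
So $S_t=O(\sqrt N)$, which settles the case $N\eta\le1$.

Now let $N\eta>1$. Each block of $W_t$ has the form $\sum_jc_jx_{t-1-j}$ with $|c_j|\le\eta(1-c\eta)^j$. Apply (5) to each epoch separately. The current epoch contributes $O(\sqrt\eta)$ in norm, and the $i$th preceding epoch contributes $O(\sqrt\eta\,e^{-c(i-1)})$. The total is $O(\sqrt\eta)$. $\square$

### B.3 Theorem 1

*Proof.* Since $H$ is positive definite, we may choose $\varepsilon_0$ so that $|w_t|\le\varepsilon$ for as small an absolute $\varepsilon$ as we like. Summing (3) gives
$$z_T-z_0=\eta\sum_{t<T}\Big[(1+O(\varepsilon))|\bar y_t|^2+O(\varepsilon)|\Delta y_t|^2\Big]+O(\varepsilon^2). \tag{6}$$

**ARCHIMEDES.** By (4), $|\Delta y_t|\le2\eta$ and
$$2(\bar y_{t+1}-\bar y_t)=\Delta y_t+\Delta y_{t+1}=-\eta(x_t+x_{t+1})+O(\varepsilon\eta).$$
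The right side has norm at least $\eta/5$. So $|\bar y_t|^2+|\bar y_{t+1}|^2\ge\eta^2/200$, and $\sum_{t<T}|\bar y_t|^2\ge\eta^2(T-1)/400$. For small $\varepsilon$, (6) gives the claim.

**BUFFERED.** The Key Lemma applies with input $p_t$, so now $q=p+3y-4b$. Both $\Delta y_t$ and $\Delta b_t$ are $O(\varepsilon\eta)$. Hence
$$\Delta q_t=-\eta x_t+O(\varepsilon\eta).$$

Let $E_s=\Delta y_s+\eta q_s$. We have $|y_s|\le|\bar y_s|+\eta|q_s|+|E_s|$, so (4) gives $E_s=O(\varepsilon)(\eta|q_s|+|\bar y_s|)$.

Fix $t\le T-3$ and put $M_t=\max\{|\bar y_t|,|\bar y_{t+1}|,|\bar y_{t+2}|\}$. For $s\in\{t,t+1,t+2\}$ we have $q_s=q_t+O(\eta)$, and therefore
$$E_s=O(\varepsilon)\big(\eta|q_t|+M_t+\eta^2\big).$$
The first difference
$$2(\bar y_{t+1}-\bar y_t)=-2\eta q_t+O(\eta^2)+E_t+E_{t+1}$$
shows that $\eta|q_t|=O(M_t+\eta^2)$. The second difference is then
$$2(\bar y_{t+2}-2\bar y_{t+1}+\bar y_t)=\Delta y_{t+2}-\Delta y_t=\eta^2(x_t+x_{t+1})+O(\varepsilon)(M_t+\eta^2).$$
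Its left side has norm at most $8M_t$. So $M_t\ge\eta^2/40$, and in turn $|\Delta y_t|=O(M_t)$.

We have $\sum_{t\le T-3}M_t^2\le3\sum_{t<T}|\bar y_t|^2$. The main term of (6) thus absorbs all the $\Delta y$ terms except the last two, which are $O(\varepsilon^2)$. Hence
$$z_T-z_0\ge\frac\eta6\sum_{t\le T-3}M_t^2-O(\varepsilon^2)\ge c\eta^5T-1 .$$

**Epoch orders.** Any two points of TRIPLE or of SIMPLEX, equal or not, have a sum of norm at least $1/2$. Lemma 1 gives $w_t=O(\sqrt\eta)$ for both datasets. So the hypotheses hold once $\eta_0$ is small. $\square$

### B.4 From periodic orders to modified losses

Steps that nearly descend a function bounded below must be slow on average.

**Lemma 2.** *Let $U$ be $C^1$ and bounded below, and let $\tau>0$. Suppose the steps $d_i=m_{i+1}-m_i$ of a sequence satisfy*
$$|d_i+\tau\nabla U(\xi)|\le\tfrac12|d_i|+\rho\qquad\text{for all }\xi\in[m_i,m_{i+1}].$$
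*Then $\tau\big(U(m_{i+1})-U(m_i)\big)\le\rho^2-|d_i|^2/4$, and $\limsup_i|m_i-m_0|/i\le2\rho$.*

*Proof.* By the mean value theorem, $\tau$ times the change in $U$ is at most $-|d_i|^2/2+\rho|d_i|$. This is at most $\rho^2-|d_i|^2/4$. Summing shows that the long-run mean of $|d_i|^2$ is at most $4\rho^2$. Apply Cauchy–Schwarz. $\square$

Now fix a tame training set and an epoch order whose period $P$ is a multiple of $N$, with $\tau=P\eta\le1/20$. Write $f_t=l_{n_t}$ for $t\in\mathbb Z/P$.

For a $P$-periodic sequence $g$, let $\langle g\rangle$ be its mean, $\|g\|$ its root mean square, and $g^\circ=g-\langle g\rangle$. Let $\mathcal I$ be the inverse of $\Delta$ on sequences of mean zero. Then $\max_t|(\mathcal Ig^\circ)_t|\le P\|g\|$.

For $m\in\mathbb R^d$, define a loop $r=r(m)$ and a force $F(m)$ by
$$r=-\eta\,\mathcal I\big(\nabla f_t(m+r_t)\big)^\circ,\qquad F(m)=\langle\nabla f_t(m+r_t)\rangle. \tag{7}$$
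The map defining $r$ contracts by the factor $\tau$. So $r$ exists, is unique, and obeys $|r_t|\le\tau$. It is $C^1$ in $m$ by the implicit function theorem.

From here on, a dot denotes the derivative in $m$ along a unit vector $e$. Differentiating (7) gives $|\dot r_t|\le\tau(1+\|\dot r\|)\le2\tau$. So $F$ is $2$-Lipschitz, and $m\mapsto m+r_0(m)$ is a bijection of $\mathbb R^d$.

**Lemma 3.** *Suppose $|F-\nabla U|\le\omega$ everywhere, for some $C^1$ function $U$ bounded below. Then the speed is at most $2\eta\omega$.*

*Proof.* Define $m_i$ by $\theta_{iP}=m_i+r_0(m_i)$. Fix $i$, and put $m=m_i$ and $\zeta_t=\theta_{iP+t}-m-r_t(m)$. Then $\zeta_0=0$, and (7) gives
$$|\Delta\zeta_t+\eta F(m)|\le\eta|\zeta_t| .$$
So $|\zeta_t|\le2\tau|F(m)|$ for $t\le P$, and $|\zeta_P+\tau F(m)|\le2\tau^2|F(m)|$.

Also $\zeta_P=d_i+r_0(m_{i+1})-r_0(m_i)$. Therefore
$$|d_i+\tau F(m)|\le2\tau^2|F(m)|+2\tau|d_i| .$$
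This implies $\tau|F(m)|\le2|d_i|$, so the right side is at most $6\tau|d_i|$. For $\xi\in[m_i,m_{i+1}]$ we obtain
$$|d_i+\tau\nabla U(\xi)|\le8\tau|d_i|+\tau\omega .$$
Apply Lemma 2 with $\rho=\tau\omega$. Since $\theta_T-m_{\lfloor T/P\rfloor}$ is bounded, the speed is at most $2\tau\omega/P$. $\square$

Our candidate for $U$ is
$$U(m)=\langle f_t(m+r_t)\rangle-\frac{\|\Delta r\|^2}{4\eta}. \tag{8}$$
It differs from $l$ by a bounded amount, so it is bounded below. It expands as $l+\frac\eta4\operatorname{tr}C+O_P(\eta^2)$, where $C$ is the empirical gradient covariance. It thus extends Tenka's covariance penalty beyond leading order.

By (7), $\nabla f_t(m+r_t)=F-\Delta r_t/\eta$. Differentiate (8) and use $\langle\dot r\rangle=\langle\Delta r\rangle=0$. We obtain the exact identity
$$(F-\nabla U)\cdot e=\frac{\mathcal A(r,\dot r)}\eta, \tag{9}$$
where
$$\mathcal A(g,g')=\tfrac12\big\langle\Delta g_t\cdot(g'_t+g'_{t+1})\big\rangle=\tfrac12\big\langle g_{t+1}\cdot g'_t-g_t\cdot g'_{t+1}\big\rangle .$$
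The form $\mathcal A$ is antisymmetric and obeys $|\mathcal A(g,g')|\le\|\Delta g\|\,\|g'\|$. It changes sign when both sequences are reversed in time. In particular, it vanishes when both are odd in $t$.

### B.5 Theorem 2

*Proof of (a).* When $P=2$, the form $\mathcal A$ is zero, so $F=\nabla U$ exactly. Lemma 3 gives speed $0$. By Lemma 2 with $\rho=0$, the value $U(m_i)$ decreases strictly whenever $d_i\ne0$. $\square$

*Proof of (b).* Both orders satisfy $f_{-1-t}=f_t$. Put $S_t=\sum_{s<t}(\nabla f_s-\nabla l)(m)$. Then $S$ is periodic and odd, so it has mean zero.

Split $r=r^0+r^1$ with $r^0=-\eta S$. Suppose $\|S\|\le D$ and $\|\dot S\|\le D$ for all $m$ and $e$. From (7) and tameness,
$$\|\Delta r^1\|\le\eta\|r\|,\qquad\|\Delta\dot r^1\|\le\eta\big(\|r\|+\|\dot r\|\big).$$
Applying $\mathcal I$ gives $\|r\|\le\eta D+\tau\|r\|$ and $\|\dot r\|\le\eta D+\tau(\|r\|+\|\dot r\|)$. So both norms are at most $2\eta D$.

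The sequences $r^0$ and $\dot r^0$ are odd, so $\mathcal A(r^0,\dot r^0)=0$. Hence
$$|\mathcal A(r,\dot r)|\le|\mathcal A(r^1,\dot r)|+|\mathcal A(\dot r^1,r^0)|\le8\eta^3D^2 .$$
By (9) and Lemma 3, the speed is at most $16D^2\eta^3$.

It remains to bound $D$. At position $j$ of an epoch, each of $S$ and $\dot S$ is a sum of $j$ out of $N$ vectors that have mean zero and mean square at most $1$.

By Cauchy–Schwarz, such a sum has norm at most $\sqrt{j(N-j)}\le N/2$. This gives the bound for flip-flop.

Averaged over all permutations, its squared norm is at most $j(N-j)/(N-1)$. Averaging over $j$ as well lets us take $D^2=(N+1)/6\le N/4$ for the exhaustive palindrome. Here $N\ge2$; for $N=1$ we have $D=0$. $\square$

*Proof of (c).* With additive noise, $r^0=O_N(\eta)$ does not depend on $m$, and $F=\langle\nabla l(m+r_t)\rangle$. Put $Q=\nabla^2l(m)$ and $g=\mathcal Ir^0$. Then (7) gives $r^1=-\eta Qg+O_N(\eta^3)$. Since $\langle r^1\rangle=0$, Taylor's theorem yields
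$$F=\langle\nabla l(m+r_t^0)\rangle-\eta\big\langle\nabla^3l(m)[r^0_t,Qg_t]\big\rangle+O_N(\eta^4).$$

Write $g_t=\bar g_t-r_t^0/2$, where $\bar g_t=(g_t+g_{t+1})/2$. We have $\Delta\bar g_t=(r^0_t+r^0_{t+1})/2$, and $r^0$ is odd, so $\bar g$ is even. Its contribution to the average therefore vanishes.

What remains of the second term is $\frac\eta2\langle\nabla^3l[r^0_t,Qr^0_t]\rangle$, which is the gradient of $\frac\eta4\|Qr^0\|^2$. So $F$ is within $O_N(\eta^4)$ of the gradient of
$$\langle l(m+r^0_t)\rangle+\tfrac\eta4\|\nabla^2l(m)\,r^0\|^2 .$$
This function is bounded below. Lemma 3 finishes the proof. $\square$

### B.6 Proofs of corollaries

#### B.6.1 Corollary 2

*Proof.* Let $n=\min\{N,1/\eta\}$. By Lemma 1, equations (4) and (6) hold with $\varepsilon=O(\eta\sqrt n)$. Since $y_t=O(\varepsilon)$, the speed is $O(n\eta^3)$.

For the lower bound, Theorem 1 covers the case where $n$ is at most an absolute constant. Otherwise let $j=\lfloor\kappa n\rfloor\ge64$, where $\kappa\le1/2$ is a small absolute constant.

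If $t$ lies in the first half of an epoch, then $x_t,\dots,x_{t+j-1}$ are distinct. By (5), their sum has norm at least $\sqrt{j/2}$. Summing (4) over these steps incurs the error $O(j\eta^2\sqrt n)=O(\sqrt\kappa\,\eta\sqrt j)$. So $|y_{t+j}-y_t|\ge\eta\sqrt j/2$.

Since $|\bar y_s-y_s|\le\eta$, we get $|\bar y_{t+j}-\bar y_t|\ge\eta\sqrt j/4$. The long-run mean of $|\bar y_t|^2$ is thus at least $cn\eta^2$. Apply (6), using $|\Delta y_t|\le2\eta$. $\square$

#### B.6.2 Corollary 1

*Proof.* Theorem 2 gives the upper bounds.

For the lower bounds, use SIMPLEX data and a fixed smooth cutoff $\chi(|w|^2)\ge0$ that equals $1$ for $|w|\le1$ and $0$ for $|w|\ge2$. Replace $L_x$ by $\chi L_x$, and $L_x^+$ by $\chi L_0^++x\cdot p$. The second replacement keeps the noise additive. By Lemma 1, runs from $0$ are unchanged.

The new train losses are nonnegative. All derivatives of orders $1$ through $4$ are bounded by an absolute constant $K\ge1$. Dividing the losses by $K$ makes them tame and amounts to replacing $\eta$ by $\eta/K$. Now apply Corollary 2 and Theorem 1. $\square$

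#### B.6.3 Corollary 3

*Proof.* Let $\rho$ be the supremum, and put $\tau=P\eta$ and $g=\mathcal G(\theta)-\theta$. Over $P$ steps of GD, the gradient's norm at most doubles. So
$$|g+\tau\nabla\tilde l(\theta)|\le\tau^2\Lambda|\nabla\tilde l(\theta)|,$$
and $\tau\Lambda\le1/10$ makes this at most $|g|/9$.

Let $d_i=\theta_{(i+1)P}-\theta_{iP}$. For $\xi$ on the corresponding segment,
$$|d_i+\tau\nabla\tilde l(\xi)|\le\rho+\frac{|d_i|+\rho}9+\frac{|d_i|}{10}\le\frac{|d_i|}2+2\rho .$$
Lemma 2 bounds the speed by $4\rho/P$. Theorem 1 bounds it below by $c\eta^3$. $\square$

#### B.6.4 Corollary 4

*Proof.* GD keeps $w=0$ and has $z_T=-\eta\lambda T$.

An SGD step is the old step followed by a further turn through $-\eta\lambda$. Take $\varepsilon$ to be a large absolute multiple of $\eta$. In the proof of Lemma 1(i), the further turn adds $O(\varepsilon\eta\lambda)=O(\varepsilon^2\eta)$. So still $w_t=O(\eta)$.

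The further turn changes $\Phi$ by $O(\eta\lambda)$ and $y$ by $O(\varepsilon\eta\lambda)$. Thus (3) holds with an added $O(\eta\lambda)$, and still $\Delta y_t=-\eta x_t+O(\varepsilon\eta)$. The proof of Theorem 1 now gives
$$z_T\ge\big(c\eta^3-O(\eta\lambda)\big)T-1 .$$
This tends to $+\infty$ when $\lambda/\eta^2$ is small enough. The train loss is at least $\lambda z_T$. $\square$

#### B.6.5 Corollary 5

*Proof.* By Lemma 1 we may take $\varepsilon=O_N(\eta)$. In an epoch that starts at time $t$ and uses $\pi$, equation (4) gives $\bar y_{t+j-1}=y_t-\eta\mu_j+O_N(\eta^2)$. So the epoch's mean of $|\bar y|^2$ equals
$$|\text{the epoch's mean of }\bar y|^2+\eta^2V(\pi)+O_N(\eta^3).$$
With (6), this proves the lower bound.

If one permutation is repeated, $W_t$ approaches an $N$-periodic sequence. Averaging its recursion shows that this sequence has mean zero. By Lemma 1(i), the epoch means of $\bar y$ are eventually $O_N(\eta^2)$. So (6) gives the matching upper bound.

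For SIMPLEX, (5) shows that midpoints $j$ places apart have squared distance $\big(j(N-j)-N/2\big)/(N-1)$. Summing over $1\le j<N$ and dividing by $2N$ gives $V=(N-2)/12$. $\square$

### B.7 Future topics

Our lower bound $cN\eta^3$ holds for all small $\eta\le1/N$. The matching upper bound uses an order of period $2N\cdot N!$, and so it requires a far smaller learning rate.

**Question 1.** *Does every tame training set admit an epoch order with speed $O(N\eta^3)$ whenever $\eta\le c/N$?*
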